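# Sinkformers as Incompressible Fluids: Navier–Stokes from Doubly Stochastic Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A Sinkformer normalizes attention with $\ell$ iterations of Sinkhorn's algorithm, from the SoftMax ($\ell=1$) to a doubly stochastic kernel ($\ell=\infty$). Since doubly stochastic kernels preserve volume, we ask whether a deep Sinkformer can behave like an incompressible fluid, and what $\ell$ means for that fluid. We answer both questions for one head with explicit linear weights, in the mean-field regime. For fixed $\ell$, the infinite depth limit is a compressible flow whose bulk viscosity grows linearly with $\ell$. If $\ell\to\infty$, however slowly, the limit is the incompressible Navier–Stokes equation, and the Sinkhorn potential yields the pressure. For smooth solutions and step size $\tau$, the error is $O(\tau+1/\ell)$, and the term $1/\ell$ is optimal. With doubly stochastic attention and clipped activations, the network converges along subsequences to global Leray–Hopf solutions, for all divergence-free data of finite energy and in every dimension.

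## 1 Introduction

Self-attention sends tokens $(X_i)$ to the averages $\sum_jK_{ij}W_VX_j$, where $K$ is a normalization of a positive matrix $K^0$ of query–key affinities. Sander et al. (2022) defined the **Sinkformer** by taking $K=K^\ell$, the result of $\ell$ alternating row and column normalizations. For symmetric weights, they related $K^\infty$ to Wasserstein gradient flows and, at small bandwidth, to the heat equation.

Symmetry hides one feature of the column constraint. A doubly stochastic kernel is a random volume-preserving map, and a symmetric one carries no net current. Without symmetry, mass can circulate but cannot accumulate, as in an incompressible fluid. *Does the column normalization then act as a pressure? If so, what is left of it when Sinkhorn's algorithm is stopped after a few iterations, as it is in practice?*

We study this with tokens made of a position $x$ and a content vector $v$. Queries and values are $x$, and keys are $x+\tau v$. We show that stacking this one layer produces the Navier–Stokes equation
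$$\partial_tu+u\cdot\nabla u+\nabla p=\nu\Delta u,\qquad \operatorname{div}u=0.\tag{1}$$
The keys produce the advection, the bandwidth produces the viscosity, and the normalization produces the pressure. Our contributions are as follows.

- With $\ell$ iterations, the pressure force is replaced by $(\ell+1)\nu\nabla\operatorname{div}u$ (Theorem 1). This gives one PDE for each model between the Transformer and the doubly stochastic Sinkformer.
- The network approximates any smooth solution of (1) with error $O(\tau+1/\ell)$, with no relation required between $\ell$ and $\tau$ (Theorem 2). The dependence on $\ell$ is sharp (Proposition 2).
- For $\ell=\infty$, we prove an energy inequality. It gives subsequential convergence of the clipped network to Leray–Hopf solutions, globally in time (Theorem 3). As a consequence, a three-dimensional flow stays smooth exactly when the activations stay bounded as the depth grows (Corollary 1).

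## 2 Background and related work

**PDE limits of attention.** Agarwal et al. (2024) give sufficient conditions for iterated Sinkhorn attention to converge to the heat flow. Castin et al. (2025) prove well-posedness of the mean-field dynamics at fixed bandwidth, and Bruno et al. (2026) study small-bandwidth limits of the SoftMax. Stein et al. (2026) give tokens a momentum in order to accelerate gradient dynamics. Berman (2020) shows that Sinkhorn's iterations follow a parabolic equation on the scale $\ell\sim1/\varepsilon$, where $\varepsilon$ is the bandwidth. We use this parabolic character too, but allow any $\ell$.

**Optimal transport and the Euler equation.** The idea of moving particles freely and then projecting onto volume-preserving maps is due to Brenier (1989, 1991). It is a nonlinear relative of the projection method of Chorin (1968), and our layer with $\ell=\infty$ is an entropic version of it. Brenier (2000) and Gallouët and Mérigot (2018) prove that penalized variants converge to smooth Euler flows.

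**Viscous fluids.** Arnaudon et al. (2017) and Benamou et al. (2019) connect entropy and Sinkhorn's algorithm to viscosity. They treat a boundary value problem in time, where the coupling of initial and final positions is prescribed.

For the initial value problem, Brenier (2012) treats a one-dimensional compressible model by rearrangement, and leaves dimensions two and three open. Gangbo et al. (2020) obtain short-time solutions for data in $L^r$, $r>d$, using an $H^1$ projection onto volume-preserving maps. Gigli and Mosconi (2012) obtain Leray–Hopf solutions by minimizing over divergence-free fields at each step. To our knowledge, Theorem 3 is the first global convergence result for (1) in which the only nonlocal operation is an optimal transport problem.

**Penalty methods.** Replacing the pressure by a large grad-div term goes back to Temam (1968). We show that truncating Sinkhorn's algorithm generates this term, and we find its coefficient.

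## 3 Sinkformers with advected keys

**Tokens and weights.** We work in the mean-field regime with periodic padding. There is a token $(x,v(x))$ at each $x\in\mathbb R^d$, where $v$ is a bounded vector field on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Sums over tokens become Lebesgue integrals over $\mathbb R^d$. Fix $\nu>0$ and a step size $\tau>0$, and set
$$W_Q(x,v)=x,\qquad W_K(x,v)=x+\tau v,\qquad W_V(x,v)=x,\qquad\varepsilon=2\nu\tau.$$
We use the L2 attention kernel (Kim et al., 2021)
$$k^0(x,y)=(2\pi\varepsilon)^{-d/2}\exp\Big(-\frac{|x-y-\tau v(y)|^2}{2\varepsilon}\Big).$$
Let $k^\ell$ result from $\ell$ alternating normalizations, starting with the rows, that is, the integrals in $y$. Throughout, $\ell$ is odd or infinite, so rows integrate to one. We have
$$k^\ell(x,y)=e^{f(x)+g(y)}k^0(x,y)$$
with $f,g$ periodic, and we call $f$ the *row potential*. For $\ell=\infty$, only the dot-product part of the score matters (Sander et al., 2022, Proposition 1).

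**The layer.** Positions stay fixed, and contents are updated by
$$S_\ell v(x)=\frac1\tau\Big(x-\int k^\ell(x,y)\,y\,dy\Big).\tag{2}$$
This is a standard block. A residual head writes $h=\int k^\ell(x,y)y\,dy$ into an empty channel, and a token-wise linear map sends $(x,v,h)$ to $(x,(x-h)/\tau,0)$. All layers share the same weights, and each restarts Sinkhorn's algorithm from $k^0$.

**Proposition 1 (The normalization exerts a gradient force).** *For every $\ell$,*
$$S_\ell v(x)=\int k^\ell(x,y)v(y)\,dy+2\nu\nabla f(x).$$

The proof is in Appendix A.1.

## 4 Attention and incompressibility

We write $v_n=S_\ell^n\,u(0)$ for the output of $n$ layers, and $f_n$ for the row potential computed from $v_n$. Smooth means $C^\infty$ on $[0,T]\times\mathbb T^d$.

**Theorem 1 (PDE for $\ell$ iterations).** *Fix an odd $\ell$ and $r\in\mathbb N$. Let $u$ be a smooth solution of*
$$\partial_tu+u\cdot\nabla u=\nu\Delta u+(\ell+1)\,\nu\,\nabla\operatorname{div}u.\tag{3}$$
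*There is $C$ such that, for all small $\tau$, $\ \max_{n\tau\le T}\|v_n-u(n\tau)\|_{C^r}\le C\tau$.*

The SoftMax thus gives a Burgers-type system, and each further pair of normalizations adds $2\nu$ to its bulk viscosity.

**Theorem 2 (Navier–Stokes limit).** *Let $(u,p)$ be a smooth solution of (1), and let $r\in\mathbb N$. There are $C,\tau_0,\ell_0>0$ such that, for all $\tau\le\tau_0$, all $\ell_0\le\ell\le\infty$ and all $n\le T/\tau$,*
$$\|v_n-u(n\tau)\|_{C^r}+\Big\|2\nu\sum_{i<n}\nabla f_i+\int_0^{n\tau}\nabla p\,dt\Big\|_{C^r}\le C\Big(\tau+\frac1\ell\Big).$$

Both theorems are proved in Appendix A.2. The mechanism is visible in the linearization of $S_\ell$ at $v=0$. If $Q$ is the orthogonal projection onto gradients, this linearization is the Fourier multiplier
$$e^{-\lambda}I-\frac{\lambda}{\sinh\lambda}\big(1-e^{-(\ell+1)\lambda}\big)Q,\qquad\lambda=\frac{\varepsilon|\xi|^2}{2}.$$
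A single layer needs $\ell\gg1/\varepsilon$ iterations to remove a low-frequency gradient. However, the damping accumulates over layers, so Sinkhorn's algorithm need not converge in any one of them.

**Proposition 2 (The rate in $\ell$ is optimal).** *If $\nabla p\not\equiv0$ in Theorem 2, there is $c>0$ such that, for every odd $\ell$,*
$$\liminf_{\tau\to0}\ \max_{n\tau\le T}\|v_n-u(n\tau)\|_{C^1}\ge c/\ell.$$

The proof is in Appendix A.3. For such flows, the network converges to $u$ in $C^1$ as $\tau\to0$ if and only if $\ell\to\infty$.

## 5 Attention and Leray–Hopf solutions

We now drop all smoothness assumptions and take $\ell=\infty$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb T^d)$, with normalized measure.

**Weak solutions.** Let $u_0\in L^2$ be divergence-free. A *Leray–Hopf solution* is a weakly continuous curve $(u(t))_{t\ge0}$ of divergence-free $L^2$ fields with two properties. First, for all $t$ and all smooth divergence-free $\phi$,
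$$\langle u(t),\phi\rangle=\langle u_0,\phi\rangle+\int_0^t\langle u,\,u\cdot\nabla\phi+\nu\Delta\phi\rangle.\tag{4}$$
Second, for $t_0=0$ and almost every $t_0>0$, and all $t\ge t_0$,
$$\|u(t)\|^2+2\nu\int_{t_0}^t\|\nabla u\|^2\le\|u(t_0)\|^2.\tag{5}$$

**Clipping.** Let $\chi$ clip each coordinate to $[-A_\tau,A_\tau]$. This is a token-wise ReLU layer. We assume that, as $\tau\to0$,
$$A_\tau\to\infty,\qquad A_\tau\sqrt\tau\,\log^2\tau\to0.$$
One may take $A_\tau=\tau^{-1/4}$. In the setting of Theorem 2, clipping is inactive for small $\tau$.

**Theorem 3 (Global convergence).** *Let $d\ge2$, and let $u_0\in L^2$ be divergence-free. Set $v_0=\chi(u_0)$, $v_{n+1}=\chi(S_\infty v_n)$ and $v^\tau(t)=v_{\lfloor t/\tau\rfloor}$. For small $\tau$, the energy $\|v_n\|^2$ is nonincreasing in $n$. Every sequence $\tau\to0$ has a subsequence along which $v^\tau$ converges, in $L^2([0,T]\times\mathbb T^d)$ for all $T$, to a Leray–Hopf solution with datum $u_0$.*

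The proof is in Appendix A.4. Its main step is the energy inequality. This does not follow from Jensen's inequality, because of the term $\nabla f$ in Proposition 1. For $d=2$, Leray–Hopf solutions are unique (Temam, 1977), so the whole family converges.

**Corollary 1 (Regularity and bounded activations).** *Let $d=3$, and let $u_0$ be smooth and divergence-free. Equation (1) has a smooth solution on $[0,T]$ with datum $u_0$ if and only if*
$$\liminf_{\tau\to0}\ \max_{n\tau\le T}\|S_\infty^nu_0\|_{L^\infty}<\infty.$$

The proof is in Appendix A.5. The criterion concerns the network without clipping.

## Conclusion

When keys are advected by the token contents, the column constraint of a Sinkformer acts as incompressibility, and the number of Sinkhorn iterations acts as a bulk viscosity. Our results concern prescribed weights, periodic domains and the mean-field regime. We have not quantified the number of tokens needed. Our constants also depend on $\nu$, so the inviscid limit is not covered.

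# Appendix

## A Proofs

Replacing $(v,\tau)$ by $(v/(2\nu),2\nu\tau)$ leaves the kernels unchanged. After the same rescaling of (1) and (3), we may assume
$$\nu=\tfrac12,\qquad\tau=\varepsilon=\sigma^2\le e^{-1}.$$
We write $\ell=2m-1$, with $m\in\{1,2,\dots,\infty\}$.

Let $z$ be a standard Gaussian vector in $\mathbb R^d$, with expectation $\mathbb E$. Set $U_z\phi=\phi(\cdot-\sigma z)$ and $H=\mathbb EU_z=e^{\varepsilon\Delta/2}$. The symbol of $H$ is $e^{-\lambda}$, where $\lambda=\varepsilon|\xi|^2/2$ and $\xi\in\mathbb Z^d$. The projection $Q$ vanishes on constants, and $P=I-Q$. We put $\langle\xi\rangle=1+|\xi|$.

### A.1 Exact identities - Proof of Proposition 1

**One sweep.** Let $f$ be smooth and periodic, and $q=\nabla f$. A *sweep* normalizes first the columns and then the rows of $e^{f(x)}k^0(x,y)$. After the column step, in the variable $x=y+\sigma z$, column $y$ has density $c_z(y)$ with respect to the law of $z$, where
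$$c_z=\frac{e^{\sigma z\cdot a_z}}{\mathbb E\,e^{\sigma z\cdot a_z}},\qquad a_z=v+\int_0^1U_{-tz}q\,dt.$$
The row sums are then $\rho=\mathbb E[U_zc_z]$. After the row step, the kernel acts by
$$K\phi=\mathbb E[b_zU_z\phi],\qquad b_z=U_zc_z/\rho.$$
Its row potential is $f'=f-\log\rho$, and we set $q'=\nabla f'$. The function $f'$ is smooth, since $e^{-f'}=\int k^0(\cdot,y)e^{g(y)}dy$ with $g$ bounded.

The columns of $k^0$ already integrate to one. Hence $m$ sweeps from $f^0=0$ produce $k^{2m-1}$. We denote its row potential by $f^m$, and set $q^m=\nabla f^m$.

We use the theorem of Birkhoff (1957): an integral operator whose kernel lies between two positive constants strictly contracts Hilbert's projective metric, with a ratio depending only on these constants. The periodization of $k^0$ has such bounds, independently of $v$. So $f\mapsto f'$ is a strict contraction for the sup norm modulo constants. Therefore $f^m$ converges in that norm to the unique fixed point $f^\infty$, which depends continuously on $v\in L^\infty$. At the fixed point, $\rho$ is constant with mean one, so $\rho=1$.

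**Proof of Proposition 1.** Differentiate $\int e^{f'(x)+g(y)}k^0(x,y)\,dy=1$ in $x$. Since $\nabla_x\log k^0=v(y)-(x-y)/\varepsilon$, we get
$$\sigma^{-1}\mathbb E[zb_z]=Kv+q'.\tag{6}$$
At the $m$-th sweep, or at the fixed point, the left side is $S_\ell v$. ∎

**Two formulas for the nonlinear remainder.** Define $\alpha_z$, $\beta_z$ and $J$ by
$$\alpha_z=z\cdot a_z-\mathbb E[z\cdot a_z],\qquad c_z=1+\sigma\alpha_z+\sigma^2\beta_z,\qquad J=\mathbb E\int_0^1z\,U_{tz}\beta_z\,dt.$$
We have $\sigma U_z\alpha_z=\sigma z\cdot U_zv+f-U_zHf$. Gaussian integration by parts gives
$$\sigma\mathbb E[U_z\alpha_z]=(I-H^2)f-\varepsilon H\operatorname{div}v,\qquad \mathbb E[zU_z\alpha_z]=Hv+\varepsilon H\nabla\operatorname{div}v+H^2q.$$
Since $\mathbb E\beta_z=0$, we also have $\mathbb E[U_z\beta_z]=-\sigma\operatorname{div}J$ in distributions. Thus
$$\rho=1+(I-H^2)f-\varepsilon\operatorname{div}(Hv+\sigma J).$$
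Define the gradient field $R$ by
$$q'=H^2q+\varepsilon H\nabla\operatorname{div}v+R.\tag{7}$$
Computing $q'$ first as $q-\nabla\log\rho$, and then from (6), gives
$$R=\sigma\varepsilon\nabla\operatorname{div}J+\nabla(\rho-1-\log\rho),\tag{8}$$
$$R=(\rho^{-1}-1)\,\mathbb E[zU_z\alpha_z]+\sigma\rho^{-1}\mathbb E[zU_z\beta_z]-(K-H)v.\tag{9}$$
Formula (8) will control low frequencies, and (9) high frequencies. Since $\mathbb Eb_z=1$, we also have
$$(K-H)v=\mathbb E[(b_z-1)(U_zv-v)].\tag{10}$$

Let $\|\cdot\|_{\mathcal B}$ be the sup norm or one of the algebra norms of A.2. Suppose $\sigma(\|v\|_{\mathcal B}+\|q\|_{\mathcal B})\le\delta$, with $\delta$ below a dimensional constant. Expanding the exponential and the inverse in power series gives
$$\|\sigma\alpha_z\|_{\mathcal B}+\|c_z-1\|_{\mathcal B}\le C\delta e^{|z|},\qquad\|\sigma^2\beta_z\|_{\mathcal B}\le C\delta^2e^{|z|}.\tag{11}$$

**The linear part.** Let $\Gamma_m$ and $\Theta_m$ be the multipliers with symbols
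$$\gamma_m=\frac{\lambda}{\sinh\lambda}(1-e^{-2m\lambda})\in[0,1],\qquad\theta_m=\min(1,m\varepsilon\langle\xi\rangle^2),$$
with $\gamma_m=0$ at $\xi=0$. Set $M_m=H-\Gamma_mQ$. It acts by $e^{-\lambda}$ on the range of $P$, and by $\mu_m=e^{-\lambda}-\gamma_m$ on the range of $Q$. For $\xi\ne0$, uniformly in $m$,
$$1-e^{-\lambda}\ge\theta_1/C,\qquad1-|\mu_m|\ge\theta_m/C.\tag{12}$$
The first bound follows from $\langle\xi\rangle\le2|\xi|$. For the second, $1+\mu_m\ge1+e^{-\lambda}-\lambda/\sinh\lambda$, which is positive and tends to $1$ at both ends of $(0,\infty)$. Moreover, $1-\mu_m\ge1-e^{-1}$ if $\lambda\ge1$, and $1-\mu_m\ge\gamma_m\ge\theta_m/C$ if $\lambda\le1$.

### A.2 Smooth flows - Proof of Theorems 1 and 2

For a finite family $\phi=(\phi_i)$ of functions on $\mathbb T^d$ and $s\ge0$, put
$$\|\phi\|_s=\sum_\xi\langle\xi\rangle^s\max_i|\hat\phi_i(\xi)|.$$
Placing the maximum inside the sum follows Chemin and Lerner (1995). All operations on families act entry by entry. These norms are translation invariant and submultiplicative.

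Fix $s=r+3$. We write $O_{s'}(h)$ for a family whose norm $\|\cdot\|_{s'}$ is at most $Ch$, or at most $Che^{C|z|}$ if it depends on $z$. We write $\mathcal N$ for any family that is both $O_s(\sigma)$ and $O_{s-1}(\varepsilon)$. Constants never depend on $\sigma$ or on the size of the family. Splitting frequencies at $\sigma\langle\xi\rangle=1$ shows that
$$\phi=O_s(\sigma)\ \text{ and }\ \phi=O_{s-3}(\sigma^4)\quad\Longrightarrow\quad\phi=\Theta_1\mathcal N.\tag{13}$$

**Lemma 1 (One sweep).** *Suppose $\|v\|_s+\|q\|_s\le B$, and let $a=v+q$. For small $\sigma$,*
$$R=\Theta_1\mathcal N,\qquad Kv=Hv-\varepsilon H(a\cdot\nabla v)+\Theta_1\mathcal N.$$
*The constants and the threshold on $\sigma$ depend only on $B$, $s$ and $d$.*

*Proof.* By (11), $\alpha_z$ and $\beta_z$ are $O_s(1)$, while $\rho-1$ and $b_z-1$ are $O_s(\sigma)$. By (9) and (10), $R$ and $(K-H)v$ are $O_s(\sigma)$. So is $\varepsilon H(a\cdot\nabla v)$, because $\sigma\langle\xi\rangle e^{-\lambda}\le C$. It remains to prove the second bound in (13).

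For $\phi=O_{s'}(1)$ and $j\le s'$, the Taylor expansion of $U_z\phi$ to order $j-1$ has remainder $O_{s'-j}(\sigma^j)$. In particular,
$$a_z=a+O_{s-1}(\sigma),\qquad a_z=a+\tfrac\sigma2(z\cdot\nabla)q+O_{s-2}(\sigma^2).$$
With $X=z\cdot a_z$, the power series for $c_z$ gives
$$\beta_z=\tfrac12(X^2-\mathbb EX^2)-(X-\mathbb EX)\mathbb EX+O_s(\sigma)=\tfrac12\big((z\cdot a)^2-|a|^2\big)+O_{s-1}(\sigma).$$
The last expression also describes $U_{tz}\beta_z$. Its leading term is even in $z$, so $J=O_{s-1}(\sigma)$. Next,
$$\rho-1=\mathbb E[(U_z-I)(c_z-1)]=O_{s-1}(\sigma^2),$$
so $\rho-1-\log\rho=O_{s-1}(\sigma^4)$. Now (8) gives $R=O_{s-3}(\sigma^4)$.

The same expansions give
$$b_z-1=\sigma z\cdot a+\sigma^2E_z+O_{s-2}(\sigma^3),$$
where $E_z=O_{s-1}(1)$ is even in $z$. Also,
$$U_zv-v=-\sigma(z\cdot\nabla)v+\tfrac{\sigma^2}2(z\cdot\nabla)^2v+O_{s-3}(\sigma^3).$$
In (10), the terms of order $\sigma^3$ are odd in $z$ and have zero mean. Hence
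$$(K-H)v=-\varepsilon\,a\cdot\nabla v+O_{s-3}(\sigma^4).$$
Finally, $(I-H)(a\cdot\nabla v)=O_{s-3}(\varepsilon)$. ∎

**Lemma 2 (One layer).** *Suppose $\|v\|_s\le B$. For small $\sigma$, uniformly in $1\le m\le\infty$,*
$$S_\ell v=M_mv-\varepsilon H\big((v+w)\cdot\nabla v\big)+\Theta_1\mathcal N+\Theta_mQ\mathcal N,$$
*where $w=q^{m-1}=-\Gamma_{m-1}Qv+\mathcal N$.*

*Proof.* The operator $\varepsilon H\nabla\operatorname{div}$ has symbol $-2\lambda e^{-\lambda}Q$. Iterating (7) from $q^0=0$ gives
$$q^j=-\Gamma_jQv+\sum_{i<j}H^{2(j-1-i)}R^i,$$
where the remainders $R^i$ are gradients. For $\xi\ne0$,
$$\theta_1\sum_{i<j}e^{-2i\lambda}\le C(1-e^{-2j\lambda})\le C\theta_j.\tag{14}$$

We show by induction that $\|(q^j)_{j<m}\|_s\le B+1$, with $j$ included among the indices of the family. This is clear for $m=1$. If it holds for $m$, Lemma 1 applied to the whole family gives $(R^i)_{i<m}=\Theta_1\mathcal N$. By (14),
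$$(q^j+\Gamma_jQv)_{j\le m}=\mathcal N,\qquad q^m+\Gamma_mQv=\Theta_mQ\mathcal N,\tag{15}$$
with constants independent of $m$. Thus $\|(q^j)_{j\le m}\|_s\le B+C\sigma\le B+1$, which closes the induction.

Fatou's lemma gives $\|q^\infty\|_s\le B+1$. Applying Lemma 1, (7) and (14) at the fixed point then gives $q^\infty+\Gamma_\infty Qv=Q\mathcal N$.

For every $m$, we conclude from $S_\ell v=Kv+q^m$ and Lemma 1 with $q=q^{m-1}$. ∎

**Consistency.** Put $u_n=u(n\varepsilon)$. Let $\kappa=\varepsilon$ for Theorem 1, where constants may depend on $m$. Let $\kappa=\varepsilon+1/m$ for Theorem 2. In both cases,
$$u_{n+1}=M_mu_n-\varepsilon H(u_n\cdot\nabla u_n)+\Theta_1O_s(\kappa)+\Theta_mQ\,O_s(\kappa),\qquad\Gamma_{m-1}Qu_n=O_s(\kappa).\tag{16}$$

For Theorem 1, we use $\gamma_m=2m\lambda+O(\lambda^2)$. On smooth fields, this gives
$$M_m=I+\varepsilon\big(\tfrac12\Delta+m\nabla\operatorname{div}\big)+O(\varepsilon^2).$$
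By (3) and Taylor's formula in time, the residual is $O_s(\varepsilon^2)$. This is $\Theta_1O_s(\varepsilon)$, since $\theta_1\ge\varepsilon$.

For Theorem 2, we have $Qu_n=0$, and the residual is $-\varepsilon\nabla p(n\varepsilon)+O_s(\varepsilon^2)$. The pressure term has the required form because $\varepsilon/\theta_m\le\varepsilon+1/m$.

**Stability.** Let $\eta_n=v_n-u_n$, so that $\eta_0=0$. Suppose that $(N+1)\varepsilon\le T$ and $\|(\eta_n)_{n\le N}\|_s\le1$. Lemma 2 and (16) give, for $n\le N$,
$$\eta_{n+1}=M_m\eta_n-\varepsilon HF_n+\Theta_1G_n+\Theta_mQG'_n,$$
where
$$F=(\eta+w)\cdot\nabla v+u\cdot\nabla\eta,\qquad w=-\Gamma_{m-1}Q\eta+G''.$$
The families $G,G',G''$ are $O_{s'}(\kappa_{s'})$ for $s'\in\{s-1,s\}$, with $\kappa_{s-1}=\kappa$ and $\kappa_s=\kappa+\sigma$.

For $1\le\Lambda\le1/\varepsilon$, set $[\phi]_{s',N}=\|(e^{-\Lambda n\varepsilon}\phi_n)_{n\le N}\|_{s'}$. Submultiplicativity gives
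$$[F]_{s'-1,N}\le C([\eta]_{s',N}+\kappa_{s'}).$$
We solve the recursion frequency by frequency. By (12), the matrix symbols satisfy
$$\sum_{i\le T/\varepsilon}\big(\theta_1|M_m^i|+\theta_m|M_m^iQ|\big)\le C,$$
$$\varepsilon\langle\xi\rangle e^{-\lambda}\sum_{i\ge0}e^{-\Lambda i\varepsilon}|M_m^i|\le\frac{C\varepsilon\langle\xi\rangle e^{-\lambda}}{\Lambda\varepsilon+\theta_1}\le C(\Lambda^{-1/2}+\sigma).$$
These bounds also hold at $\xi=0$, where $M_m=I$, $Q=0$ and $\theta_1=\varepsilon$. Therefore
$$[\eta]_{s',N+1}\le C(\Lambda^{-1/2}+\sigma)[\eta]_{s',N}+C\kappa_{s'},$$
with $C$ independent of $N$ and $\Lambda$. Choose $\Lambda$ large, and then $\sigma$ small, so that the first coefficient is at most $1/2$. We obtain
$$\|(\eta_n)_{n\le N+1}\|_{s'}\le Ce^{\Lambda T}\kappa_{s'}.$$
For $s'=s$, the right side is at most $1$ when $\kappa+\sigma$ is small. This closes the induction on $N$. For $s'=s-1$, we get the bounds on $v_n-u(n\tau)$ in both theorems.

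**Pressure.** Lemma 1 and the bound $\eta=O_{s-1}(\kappa)$ give
$$Kv_n-v_n=\varepsilon\big(\tfrac12\Delta u_n-u_n\cdot\nabla u_n\big)+O_{s-3}(\varepsilon\kappa).$$
By Proposition 1, $\nabla f_n=v_{n+1}-Kv_n$. Summing, we find in $C^r$ that
$$\sum_{i<n}\nabla f_i=u(n\varepsilon)-u(0)-\int_0^{n\varepsilon}\big(\tfrac12\Delta u-u\cdot\nabla u\big)dt+O(\kappa).$$
By (1), the right side is $-\int_0^{n\varepsilon}\nabla p\,dt+O(\kappa)$. ∎

### A.3 Optimality - Proof of Proposition 2

Let $h$ be the lower limit in the statement. We may assume $h\le1$. Let $\tilde u$ be the maximal smooth solution of the parabolic system (3) with datum $u(0)$. By Theorem 1, $w=\tilde u-u$ satisfies $\|w(t)\|_{C^1}\le h$ for all $t\le T$ at which $\tilde u$ exists.

A bounded solution of (3) can be continued. This follows from the $H^j$ energy estimates and Moser's inequality $\|\tilde u\cdot\nabla\tilde u\|_{H^{j-1}}\le C\|\tilde u\|_{L^\infty}\|\tilde u\|_{H^j}$. So $\tilde u$ exists on $[0,T]$, and
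$$\nabla p=\partial_tw+w\cdot\nabla u+\tilde u\cdot\nabla w-\tfrac12\Delta w-m\nabla\operatorname{div}w.$$
Test this against $t(T-t)\nabla p$, and integrate by parts in the time derivative and in the second-order terms. This gives
$$0<\int_0^Tt(T-t)\|\nabla p\|^2dt\le Cmh,$$
with $C$ independent of $m$. Since $m\le\ell$, the claim follows. ∎

### A.4 Weak solutions - Proof of Theorem 3

We work at the fixed point, where $\rho=1$, $q'=q$ and $b_z=U_zc_z$. Put $M=M_\infty$ and
$$D(v)^2=\|v\|^2-\|Mv\|^2=\sum_\xi(1-e^{-2\lambda})|\widehat{Pv}(\xi)|^2+\sum_{\xi\ne0}(1-\mu_\infty^2)|\widehat{Qv}(\xi)|^2.$$
By (12) and Plancherel's identity,
$$\|Qv\|+\|Mv-v\|\le CD(v),\qquad\|U_zv-v\|\le C(1+|z|)D(v).\tag{17}$$

**Lemma 3 (Energy and momentum balance).** *There are $\delta_0,C>0$, depending only on $d$, with the following property. Let $\|v\|_{L^\infty}\le A$ with $A>0$, and set $\delta=\sigma A|\log\varepsilon|$. If $\delta|\log\varepsilon|\le\delta_0$, then*
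$$\|S_\infty v\|^2\le\|v\|^2-(1-C\delta)D(v)^2.\tag{18}$$
*Moreover, for every smooth divergence-free $\phi$,*
$$\big|\langle S_\infty v-v,\phi\rangle-\varepsilon\langle v,\,v\cdot\nabla\phi+\tfrac12\Delta\phi\rangle\big|\le C\varepsilon\|\phi\|_{C^3}\|v\|\,\big(D(v)+\delta+\sigma\big).\tag{19}$$

*Proof.* **Step 1: a uniform bound on $q$.** Let
$$\Sigma=-\Gamma_\infty Q=\sum_{j\ge0}\varepsilon\nabla\operatorname{div}H^{2j+1}.$$
Its norm on $L^2$ is at most $1$. On the torus, $\|\nabla^2e^{t\Delta/2}\|_{L^\infty\to L^\infty}\le Ct^{-1}e^{-t/4}$. Summing over $t=(2j+1)\varepsilon$ shows that the norm of $\Sigma$ on $L^\infty$ is at most $C_1|\log\varepsilon|$.

By (8), $R=\sigma\varepsilon\nabla\operatorname{div}J$. On fields of zero mean, $(I-H^2)^{-1}=I+H^2(I-H^2)^{-1}$. So (7) and (9) give
$$q=\Sigma v+R+\sigma\Sigma HJ,\qquad R=\sigma\mathbb E[zU_z\beta_z]-(K-H)v.\tag{20}$$
Suppose that $\sigma\|q\|_{L^\infty}\le2C_1\delta$. Then (11) and (20) give, for small $\delta_0$,
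$$\sigma\|q\|_{L^\infty}\le C_1\delta+C\delta^2|\log\varepsilon|\le\tfrac32C_1\delta.$$
The same implication holds for each field $tv$, $t\in[0,1]$. The corresponding $q$ vanishes at $t=0$. It is continuous in $t$ for the sup norm, by (6) and the continuity of $f^\infty$. Hence the bound holds at $t=1$. In particular,
$$\sigma|a_z|\le C\delta,\qquad|c_z-1|+|b_z-1|\le C\delta e^{|z|}.\tag{21}$$

**Step 2: the nonlinear terms are controlled by $D=D(v)$.** Let $\beta_z^0$ be the value of $\beta_z$ when $q=0$, that is,
$$\sigma^2\beta_z^0=e^{\sigma z\cdot v-\varepsilon|v|^2/2}-1-\sigma z\cdot v.$$
Then $\mathbb E[z\beta_z^0]=0$.

Consider the map $\Phi_z(h)=e^{z\cdot h_z}/\mathbb Ee^{z\cdot h_z}$ on the convex set of functions $z\mapsto h_z\in\mathbb R^d$ with $\sup_z|h_z|\le C\delta$. Its differential is
$$\dot h\mapsto\Phi_z\big(z\cdot\dot h_z-\mathbb E[\Phi_z\,z\cdot\dot h_z]\big).$$
Since $|\Phi_z-1|\le C\delta e^{|z|}$, this differs from the differential at $h=0$ by at most
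$$C\delta e^{2|z|}\big(|\dot h_z|+\mathbb E[e^{2|z|}|\dot h_z|]\big).$$
Now $\sigma^2\beta_z$ is $\Phi_z(\sigma a)$ minus its first-order Taylor polynomial at $0$. Apply the mean value inequality between the function $z'\mapsto\sigma a_{z'}(x-t\sigma z)$ and the constant $\sigma v(x)$. By (17), for all $z'$ and $t\in[0,1]$,
$$\|U_{tz}a_{z'}-v\|\le\|q\|+C(1+|z|)D.$$
Minkowski's inequality therefore gives
$$\sigma\|U_{tz}\beta_z-\beta_z^0\|\le C\delta e^{3|z|}(\|q\|+D).\tag{22}$$
Since $\mathbb E[z\beta_z^0]=0$, both $\sigma\|J\|$ and $\sigma\|\mathbb E[zU_z\beta_z]\|$ are at most $C\delta(\|q\|+D)$. By (10), (17) and (21), we also have $\|(K-H)v\|\le C\delta D$.

Insert these bounds in (20), and use $\|\Sigma v\|\le\|Qv\|\le CD$. For small $\delta_0$ we can absorb the terms in $\|q\|$, and we obtain
$$\|q\|\le CD,\qquad\|q-\Sigma v\|+\|(K-H)v\|\le C\delta D.\tag{23}$$

**Step 3: energy.** By Proposition 1, $S_\infty v=Mv+Z$, where $Z=(K-H)v+(q-\Sigma v)$. By (23), $\|Z\|\le C\delta D$. Since $q-\Sigma v$ is a gradient,
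$$\langle Mv,Z\rangle=\langle Mv-v,Z\rangle+\langle Qv,q-\Sigma v\rangle+\langle v,(K-H)v\rangle.$$
The first two terms are $O(\delta D^2)$ by (17) and (23). Both $K$ and $H$ are doubly stochastic, so
$$\langle v,(K-H)v\rangle=-\tfrac12\int_{\mathbb T^d}\mathbb E\big[(b_z-1)|U_zv-v|^2\big].$$
This is $O(\delta D^2)$ by (17) and (21). Expanding $\|Mv+Z\|^2$ proves (18).

**Step 4: momentum.** Since $\langle q,\phi\rangle=0$,
$$\langle S_\infty v-v,\phi\rangle=\big\langle v,\mathbb E[c_z(U_{-z}\phi-\phi)]\big\rangle.$$
Let $\bar v=\sigma^{-1}\mathbb E[zc_z]$. By Taylor's formula and (21), uniformly on $\mathbb T^d$,
$$\mathbb E[c_z(U_{-z}\phi-\phi)]=\varepsilon\,\bar v\cdot\nabla\phi+\tfrac\varepsilon2\Delta\phi+O\big(\varepsilon(\delta+\sigma)\|\phi\|_{C^3}\big).$$
Finally,
$$\bar v-v=\mathbb E\big[z\,(z\cdot(a_z-v))\big]+\sigma\mathbb E[z(\beta_z-\beta_z^0)].$$
By (22) and (23), $\|\bar v-v\|\le CD$. This proves (19). ∎

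**Proof of Theorem 3.** We apply Lemma 3 with $A=\sqrt d\,A_\tau$, so that $\delta|\log\varepsilon|\to0$. Let $\zeta_n=S_\infty v_n-v_{n+1}$ be the part removed by clipping. Every real $y$ satisfies $y^2-\chi(y)^2\ge2A_\tau|y-\chi(y)|$. With (18), this gives, for $n_0\le N$,
$$\|v_N\|^2+\sum_{n_0\le n<N}\Big((1-C\delta)D(v_n)^2+2A_\tau\|\zeta_n\|_{L^1}\Big)\le\|v_{n_0}\|^2.\tag{24}$$
For small $\tau$, the energy is therefore nonincreasing, and
$$\int_0^\infty D(v^\tau)^2dt\le2\varepsilon\|u_0\|^2,\qquad\sum_n\|\zeta_n\|_{L^1}\le\frac{\|u_0\|^2}{2A_\tau}\to0.\tag{25}$$
Sum (19) over the layers, and use (25) and $v_0\to u_0$ in $L^2$. For smooth divergence-free $\phi$, locally uniformly in $t$,
$$\langle v^\tau(t),\phi\rangle=\langle u_0,\phi\rangle+\int_0^t\langle v^\tau,\,v^\tau\cdot\nabla\phi+\tfrac12\Delta\phi\rangle+o(1).\tag{26}$$

The integrand is uniformly bounded. By the Arzelà–Ascoli theorem and a diagonal argument, each Fourier coefficient of $Pv^\tau$ converges locally uniformly, along a subsequence, to a continuous function. Hence $Pv^\tau(t)\rightharpoonup u(t)$ for all $t$, where $u$ is weakly continuous and divergence-free.

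By (17) and (25), $Qv^\tau\to0$ in $L^2([0,\infty)\times\mathbb T^d)$. Moreover, for every $j\ge1$,
$$\int_0^\infty\sum_{|\xi|\ge j}|\widehat{Pv^\tau}(\xi)|^2dt\le\frac{2\varepsilon\|u_0\|^2}{1-e^{-\varepsilon j^2}}\le C(\varepsilon+j^{-2})\|u_0\|^2.$$
So $v^\tau\to u$ strongly in $L^2([0,T]\times\mathbb T^d)$ for every $T$. Passing to the limit in (26) gives (4).

Along a further subsequence, $v^\tau(t_0)\to u(t_0)$ in $L^2$ for almost every $t_0$. This also holds for $t_0=0$. In (24), take $n_0=\lfloor t_0/\varepsilon\rfloor$ and $N=\lfloor t/\varepsilon\rfloor$. Since $(1-e^{-2\lambda})/\varepsilon\to|\xi|^2$, Fatou's lemma gives
$$\|u(t)\|^2+\int_{t_0}^t\|\nabla u\|^2\le\|u(t_0)\|^2.$$
This is (5) with $\nu=1/2$. ∎

### A.5 Regularity criterion - Proof of Corollary 1

If a smooth solution exists on $[0,T]$, the activations are bounded by Theorem 2.

Conversely, suppose they are bounded along a sequence $\tau\to0$. Clipping at level $\tau^{-1/4}$ is then eventually inactive up to time $T$. Theorem 3 gives a Leray–Hopf solution that is bounded on $[0,T]\times\mathbb T^3$.

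We use two classical facts (see Robinson et al., 2016). The maximal smooth solution, defined on $[0,T^*)$, coincides there with every Leray–Hopf solution that has the same datum. If $T^*<\infty$, its sup norm is unbounded as $t\uparrow T^*$. Together these force $T^*>T$. ∎
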